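# Resampling Permutations in Regression without Scaling: Bounds in the Kolmogorov Distance

Claude

*Autonomous unpublished manuscript*

Consider a linear regression with $n$ observations, a fixed design of rank $d$ containing an intercept, and exchangeable errors. LePage and Podgórski showed that permuted least squares residuals approximate the distribution of a contrast of the errors, given their order statistics, relative to its conditional standard deviation. We construct other residuals for which the approximation holds in the *Kolmogorov distance*, with no further assumption on the design or the errors. Simultaneously for all contrasts $v$, the distance is at most of order $\sqrt d\,\|v\|_2/\|v\|_1$. After a translation, which symmetric contrasts do not need, it is at most of order $\sqrt{(d+\log\log n)/n}$. In the worst case over designs and errors, the first rate is optimal for two-sample contrasts, and the second is optimal for even $n$ and $d\ge\log\log n$. No estimator can dispense with the translation for all contrasts. Least squares residuals fail in this distance even for $d=2$. The new residuals solve a minimization problem for which we have no efficient algorithm.

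*Key words and phrases:* resampling, permutations, contrasts, exchangeability, concentration functions.

## 1. INTRODUCTION

We study the linear model
$$Y=\mathbf X\beta+\varepsilon,\tag{1}$$
where the $n\times d$ matrix $\mathbf X$ is fixed and has rank $d\ge2$, and $n\ge3$. The column space $L$ of $\mathbf X$ contains the vector $\mathbf 1$ of ones, and the law of $\varepsilon$ is exchangeable. Nothing else is assumed. In particular, the errors may have atoms and need not have moments.

A *contrast* is a nonzero vector $v$ with $v\cdot\mathbf 1=0$. The estimation error of a least squares slope has the form $v\cdot\varepsilon$ for such a vector. Let $\pi$ be a uniform random permutation independent of $\varepsilon$, and write $(\pi e)_j=e_{\pi(j)}$. For a fixed $e\in\mathbb R^n$ put
$$F_{v,e}(x)=P(v\cdot\pi e\le x).$$
By exchangeability, $F_{v,\varepsilon}$ is the distribution function of $v\cdot\varepsilon$ given the $\sigma$-field $\mathcal F$ of the order statistics of $\varepsilon$.

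LePage and Podgórski (1996) estimated $F_{v,\varepsilon}$ by $F_{v,\varepsilon^\perp}$, where $\varepsilon^\perp$ is the vector of least squares residuals. Their Proposition 1 says that the ratio
$$E_\pi(v\cdot\pi\varepsilon^\perp-v\cdot\pi\varepsilon)^2\big/E_\pi(v\cdot\pi\varepsilon)^2$$
has conditional mean $(d-1)/(n-1)$, where $E_\pi$ averages over $\pi$ alone. With long tails the denominator can be much larger than the squared quantiles that one wants to estimate. They called this the Scaling Problem and solved it in two cases. Their Theorem 1 gives convergence in the Lévy distance when the sample variance of the errors is $o_P(n)$, for fixed $d$ and contrasts of bounded length. Their Theorem 2 treats regularly sampled contrasts and errors attracted to a stable law.

We remove the scaling by working with the distances
$$K(F,G)=\sup_x|F(x)-G(x)|,\qquad K^*(F,G)=\inf_y\sup_x|F(x+y)-G(x)|.$$
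Least squares residuals are not consistent in either distance (Section 5), so the fit has to change.

PROPOSAL 1. *Among the vectors $Y-\mathbf Xb$, choose one, $r$, whose arrangement over the rows looks most like a random arrangement, in the sense of Section 2. Estimate $F_{v,\varepsilon}$ by $F_{v,r}$ for every contrast $v$.*

We show that this one vector $r$ recovers all the conditional distributions, up to translation, whenever $d/n\to0$. It recovers their location as well for dense, sparse and symmetric contrasts, under the bounds of Theorem 1.

Earlier approximation results need more structure. For independent, identically distributed errors of finite variance, Bickel and Freedman (1983) proved consistency of the residual bootstrap in the Mallows metric when $d/n\to0$. Lopes (2014) and El Karoui and Purdom (2018) studied larger $d$. LePage, Podgórski, and Ryznar (1997) and Cavaliere and Georgiev (2020) treat infinite variance through limit theorems, and Toulis (2019) gives conditions for the validity of tests based on permuted residuals. Tests valid under exchangeability alone are due to Lei and Bickel (2021), Guan (2024), Wen, Wang, and Wang (2025), and Li, Zhou, and Zhang (2026). These tests use specially constructed statistics and do not estimate the law of a given contrast. We know of no earlier Kolmogorov bound for that law which is uniform over designs and exchangeable errors.

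Several of our tools are borrowed. Fitting a regression by making the residuals look independent of the design is an idea of Manski (1983). Lemma 1 is a comparison in the manner of Hoeffding (1963). Lemma 2 combines a leverage estimate of Cohen et al. (2015) with random sampling in the style of Clarkson and Shor (1989). Lemma 4 rests on a product inequality for permutations, which Roos (2023) used to obtain a Kolmogorov–Rogozin inequality for permutation sums.

## 2. MAIN RESULTS

The letters $c,C$ denote positive absolute constants whose values may change. We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero coordinates, and $d_*=d+\log\log n$. A contrast is *symmetric* if $-v$ is a rearrangement of $v$. All proofs are in Section 4.

THEOREM 1. *Let $r$ be the vector of residuals defined below, which depends only on $\mathbf X$ and $Y$. In model (1) there is a random variable $Z$ with*
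$$P(Z>\lambda\mid\mathcal F)\le C\lambda^{-2}\qquad(\lambda>0),$$
*and hence $E(Z\mid\mathcal F)\le C$, such that the following hold for all contrasts $v$ simultaneously.*

(a) $\displaystyle K(F_{v,r},F_{v,\varepsilon})\le Z\min\Big\{\frac{\sqrt d\,\|v\|}{\|v\|_1},\ \|v\|_0\sqrt{\frac dn}\Big\}.$

(b) $K^*(F_{v,r},F_{v,\varepsilon})\le Z\sqrt{d_*/n}$. *If $v$ is symmetric, the same bound holds for $K$.*

(c) *If $Z^2d/n\le1$, then* $E_\pi(v\cdot\pi r-v\cdot\pi\varepsilon)^2\le Z^2(d/n)\,E_\pi(v\cdot\pi\varepsilon)^2$.

Part (c) shows that the mean square approximation of LePage and Podgórski is retained, in probability and up to a constant. Parts (a) and (b) give conditional confidence limits.

COROLLARY 1. *Fix a contrast $v$. Let $\Delta$ be the minimum in* (a), *or let $\Delta=\sqrt{d_*/n}$ if $v$ is symmetric. The $p$-quantile $\hat q_p$ of $F_{v,r}$, $0<p<1$, satisfies*
$$P(v\cdot\varepsilon<\hat q_p\mid\mathcal F)\le p+C\Delta^{2/3},\qquad P(v\cdot\varepsilon\le\hat q_p\mid\mathcal F)\ge p-C\Delta^{2/3}.$$

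Two matters remain: the definition of $r$, and whether the bounds can be improved.

*Residual Problem.* Let $\tau(x)=\max(-1,\min(x,1))$. Functions and products act on vectors coordinatewise. Write $z^\circ=z-\bar z\mathbf 1$, let $\operatorname{med}e$ be the sample median, and put
$$\rho(h)=\|\tau(h)\|^2,\qquad V_e(t)=n^{-1}\rho\big((e-\operatorname{med}e\,\mathbf 1)/t\big).$$
For $s>0$ let $t_s=\inf\{t>0:V_e(t)\le s\}$, and define
$$z_i^s(e)=\min\{1,|e_i-\operatorname{med}e|/t_s\},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Thus $\|z^s(e)\|^2\le ns$.

We measure the association between a vector and the design by
$$N_m(z)=\sup\{|z\cdot\phi(h)|:\ h\in L,\ \rho(h)\le m,\ \phi\in\{\tau,\tau^2\}\},$$
$$W_m(e,z)=\max_y N_m\big((z\,1\{e\le y\})^\circ\big),$$
$$A(e)=\sup_H\Big|\sum_i1_H(x_i,e_i)-\frac1n\sum_{i,j}1_H(x_i,e_j)\Big|.$$
Here $x_i$ are the rows of $\mathbf X$, and $H$ ranges over intersections of two open or closed half-spaces of $\mathbb R^{d+1}$.

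Fix $\delta=10^{-4}$, and let $s_0\le1/100$ be the absolute constant of Lemma 2. For $\Lambda\ge1$, call $e$ *$\Lambda$-regular* if

- (R1) $A(e)\le\sqrt{\Lambda nd}$;
- (R2) $W_m(e,\mathbf 1)\le\sqrt{\Lambda md_*}$ for all real $m\in[d,n]$;
- (R3) $W_m(e,z^s(e))\le\delta m$ whenever $m\in\{1,2,4,\dots\}$, $s\in\{s_0,s_0/2,s_0/4,\dots\}$ and $s\le s_0m/(\Lambda d)$.

These conditions weaken as $\Lambda$ grows. They are unchanged if $e$ is multiplied by a positive number or shifted by a constant.

Let $T(e)$ be the least $\Lambda\in\{1,2,4,\dots\}$ for which $e$ is $\Lambda$-regular. The inequality in (R3) is automatic when $ns\le\delta^2m$, so only finitely many of its instances matter. Consequently $T$ is a semialgebraic function bounded by $Cn$. We define
$$r=\text{a minimizer of }T\text{ over }Y+L.$$
It can be chosen as a Borel function of $\varepsilon^\perp$, and Theorem 1 holds for any choice. The true errors have a small score.

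PROPOSITION 1. *For all $\lambda>0$ we have $P(T(\varepsilon)>\lambda\mid\mathcal F)\le C/\lambda$.*

*Optimality Problem.* The following lower bound applies to all estimators, whether or not they use permutations.

THEOREM 2. *Suppose that $L$ contains $b\ge1$ coordinate vectors, with $b<n$. Let $v=1_G-(k/n)\mathbf 1$, where $|G|=k$ and $1\le k\le n/2$. For every estimator $\hat F=\hat F(Y)$ there are $\beta$ and an exchangeable $\varepsilon\in\{0,1\}^n$ such that*
$$E\,K(\hat F,F_{v,\varepsilon})\ge c\min\{1,\sqrt{b/k}\}.$$
*If $k=n/2$, the same is true for $K^*$.*

One can take $b=d-1$. For $d\ge3$ one can instead take $b=d-2$ and include $v$ in the design. For these two-sample contrasts $\|v\|/\|v\|_1$ is of order $k^{-1/2}$, so Theorem 1(a) has the optimal order for every $d$ and $k$.

The case $k=n/2$ shows that Theorem 1(b) has the optimal order for even $n$ and $d\ge\log\log n$. It also shows that $d/n\to0$ is necessary for consistency over all designs. The case $k=1$ shows that the translation in (b) cannot be omitted.

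## 3. COMPARISON PRINCIPLE FOR REGULAR VECTORS

Both $\varepsilon$ and $r$ are $T(\varepsilon)$-regular, and they differ by an element of $L$. Theorem 1 therefore reduces to a statement about two fixed vectors. In this section we assume that
$$e\text{ and }e'=e+h\text{ are }\Lambda\text{-regular},\qquad h\in L,\qquad\operatorname{med}h=0,\qquad\eta:=\sqrt{\Lambda d/n}\le c_0,\tag{2}$$
where $c_0$ is a small absolute constant. Put $\eta_*=\sqrt{\Lambda d_*/n}$ and
$$Q_e(t)=\max_y n^{-1}\#\{i:y<e_i\le y+t\}.$$

PROPOSITION 2. *Under (2), the following hold for all $t>0$ and all real $y$.*

(a) *The empirical distribution functions of $e$ and $e'$ differ by at most $4\eta$.*

(b) $V_h(t)\,Q_e(t)^2\le C\eta_*^2$.

(c) $n^{-1}\#\{i:|e_i-y|<7|h_i|\}\le C\eta_*$.

(d) $V_e(t)\ge c\min\{1,V_h(t)/\eta^2\}$.

Part (b) says that $h$ seldom exceeds a scale on which $e$ is concentrated. Part (d) says that $h$ is small compared with the tails of $e$. These are the two controls needed to pass from single coordinates to sums.

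THEOREM 3. *Under (2), every contrast $v$ satisfies*
$$K(F_{v,e'},F_{v,e})\le C\eta\min\{\sqrt n\,\|v\|/\|v\|_1,\ \|v\|_0\},\qquad K^*(F_{v,e'},F_{v,e})\le C\eta_*.$$

*Remark 3.1.* The term $\log\log n$ comes only from a union bound over $m$ in (R2). We do not know whether it is needed when $d=o(\log\log n)$.

## 4. PROOFS

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables. We use symmetrization, Lévy's maximal inequality, and the contraction, concentration and moment inequalities for Gaussian processes (Ledoux and Talagrand, 1991). We also use Dudley's bound (see van der Vaart and Wellner, 1996): for $b$ points $p_i$ and a class of sets $H$ of VC dimension at most $D$, where $D\ge1$,
$$\Big\|\sup_H\Big|\sum_{i\le b}\xi_i1_H(p_i)\Big|\,\Big\|_{L^3}\le C\sqrt{Db}.\tag{3}$$
Intersections of two half-spaces of $\mathbb R^k$ have VC dimension at most $Ck$.

LEMMA 1. *Let $J_1,\dots,J_n$ be independent and uniform on $\{1,\dots,n\}$, and independent of $\xi$. For a bounded family of arrays $f$ and a convex nondecreasing function $\Phi\ge0$,*
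$$E\Phi\Big(\sup_f\Big|\sum_if(i,\pi(i))-\frac1n\sum_{i,j}f(i,j)\Big|\Big)\le E\Phi\Big(6\sup_f\Big|\sum_i\xi_if(i,J_i)\Big|\Big).$$

*Proof.* For each value $j$ taken by $J$, choose at random one $i$ with $J_i=j$ and set $\pi(i)=j$. Complete $\pi$ at random to a permutation.

By symmetry $\pi$ is uniform. Given $\pi$, the variable $J_i$ equals $\pi(i)$ with probability $1-(1-1/n)^n$, and its other values are equally likely. Its conditional law is therefore a mixture of the point mass at $\pi(i)$, with weight $\gamma=1-(1-1/n)^{n-1}\ge1/2$, and the uniform law.

Hence the centered permutation sum is $\gamma^{-1}$ times the conditional mean of the centered sum $\sum_if(i,J_i)$. Apply Jensen's inequality, symmetrize, and replace the signs by normal variables. The resulting factor is $4/E|\xi_1|<6$. ∎

LEMMA 2. *Let $a\in\mathbb R^n$ and $\zeta\in[0,1]^n$, and put $W=W_m(\pi a,\pi\zeta)$.*

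(a) *If $\zeta=\mathbf 1$ and $m\ge d$, then $P(W>C\sqrt{m(d+x)})\le\exp(-x)$ for $x\ge0$.*

(b) *There is an absolute constant $s_0\in(0,1/100]$ such that, if $\|\zeta\|^2\le ns$ and $s\le s_0\min(1,m/d)$, then*
$$P(W>\delta m)\le Cs(1+d/m)\exp(-cm).$$

*Proof.* Put $z_i=\zeta_{J_i}$. Apply Lemma 1, and then Lévy's inequality given $J$, with the indices ordered by $a_{J_i}$. For convex nondecreasing $\Phi\ge0$ this gives
$$E\Phi(W)\le2E\Phi(6N_m(\xi z)).\tag{4}$$

Let $\Omega$ contain each index independently with probability $p\le1/2$. Put
$$\ell_i(\Omega)=\sup\Big\{h_i^2:h\in L,\ \sum_{j\in\Omega}h_j^2\le1\Big\},\qquad\omega_i=\min(1,\ell_i(\Omega)).$$
The numbers $\ell_i(\Omega)$, $i\in\Omega$, form the diagonal of a projection of rank at most $d$. With $\ell=\ell_i(\Omega\setminus\{i\})$ we have $\ell_i(\Omega\cup\{i\})=\ell/(1+\ell)\ge\omega_i/2$, where $\infty/\infty=1$. Thus, as in Cohen et al. (2015),
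$$E\sum_i\omega_i\le\frac2pE\sum_{i\in\Omega}\ell_i(\Omega)\le\frac{2d}p.\tag{5}$$

Fix $h\in L$ with $\rho(h)\le m$. At most $m$ indices have $|h_i|>1$, and $\Omega$ misses all of them with probability at least $4^{-pm}$. Condition on this event and apply (5) to the remaining rows. By Markov's inequality, with conditional probability at least $1/2$ both
$$\sum_{j\in\Omega}h_j^2\le4pm\qquad\text{and}\qquad\sum_i\omega_i\le m+8d/p.\tag{6}$$

If the second inequality in (6) holds, let $G_\Omega$ be the supremum defining $N_m(\xi z)$, restricted to those $h$ that satisfy the first. Otherwise put $G_\Omega=0$. We have shown that
$$\Phi(6N_m(\xi z))\le2\cdot4^{pm}E_\Omega\Phi(6G_\Omega).\tag{7}$$

Fix $z$, and fix an $\Omega$ satisfying the second inequality in (6). Put $\Sigma=\sum_i\omega_iz_i^2$ and $I=\{i:\omega_i=1\}$. We bound $E_\xi G_\Omega$ by treating $I$ and its complement separately.

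For $i\notin I$, the coordinate $h_i$ is a linear function of $(h_j)_{j\in\Omega}$ with norm $\sqrt{\omega_i}$. Both choices of $\phi$ are 2-Lipschitz and vanish at zero. By contraction, the indices outside $I$ contribute at most $C\sqrt{pm\Sigma}$.

The indices in $I$ contribute at most $\sqrt{m\Sigma}$, by the Cauchy–Schwarz inequality. When $z=\mathbf 1$, they also contribute at most $C\sqrt{d|I|}\le C\sqrt{d\Sigma}$. This follows from (3), because $\phi$ is bounded and has total variation 2, and the sets $\{i:h_i>x\}$ are cut out by half-spaces.

Finally, $G_\Omega$ is $\sqrt m$-Lipschitz in $\xi$, so that
$$E_\xi\exp(\lambda G_\Omega)\le\exp(\lambda E_\xi G_\Omega+\lambda^2m/2).\tag{8}$$

For (a), take $p=d/(2m)$. Then $\Sigma\le17m$ and $E_\xi G_\Omega\le C\sqrt{md}$. With $\lambda=\sqrt{(d+x)/m}$, relations (4), (7) and (8) give $E\exp(\lambda W)\le\exp(C(d+x))$. Markov's inequality proves (a).

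For (b), we have $E_\xi G_\Omega\le C\sqrt{m\Sigma}$. Since $G_\Omega$ is a seminorm of $\xi$, also $E_\xi G_\Omega^4\le Cm^2\Sigma^2$. By (8) and the Cauchy–Schwarz inequality,
$$E_\xi\,G_\Omega^2\exp(6\lambda G_\Omega)\le Cm\Sigma\exp(C\lambda^2m+\Sigma).$$
Given $\Omega$, the variable $\Sigma$ is a sum of independent variables in $[0,1]$, with mean at most $\mu=s(m+8d/p)$. Hence $E\,\Sigma\exp\Sigma\le3\mu\exp(2\mu)$.

Take $p=\lambda^2$ and $\Phi(x)=x^2\exp(\lambda x)$ in (4) and (7). For an absolute constant $C_1\ge1$,
$$P(W>\delta m)\le C(\mu/m)\exp(-\lambda\delta m+C_1\lambda^2m+2\mu).$$
Choose $\lambda=\delta/(2C_1)$. Since $\mu\le s_0m(1+8/p)$, a small $s_0$ ensures that $2\mu\le\lambda\delta m/4$. ∎

*Proof of Proposition 1.* Given $\mathcal F$, the vector $\varepsilon$ is distributed as $\pi a$ for a fixed $a$, and $z^s(\pi a)=\pi z^s(a)$. We may assume that $\Lambda$ exceeds a large absolute constant.

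By Lemma 1 and (3), condition (R1) fails with probability at most $C/\Lambda$.

Next apply Lemma 2(a) at the values $m=2^kd\le2n$, with $x=\log(\Lambda(1+\log_2n))$. There are at most $1+\log_2n$ such values, and $W_m$ increases with $m$. So (R2) fails with probability at most $1/\Lambda$.

By Lemma 2(b), condition (R3) fails with probability at most
$$\sum_m\ \sum_{s\le s_0m/(\Lambda d)}Cs(1+d/m)\exp(-cm)\le\frac C\Lambda\sum_m(1+m)\exp(-cm)\le\frac C\Lambda,$$
where the sums run over the dyadic values in (R3). ∎

We record some elementary facts. The function $V_e$ is continuous and nonincreasing, and $t^2V_e(t)$ is nondecreasing. For every $y$, at least half of the coordinates of $e$ are at least as far from $y$ as the median is. Since $\sqrt\rho$ is subadditive, it follows that
$$nV_e(t)\le6\rho((e-y\mathbf 1)/t),\qquad V_{e+h}\le12(V_e+V_h).\tag{9}$$
If the total variation and the supremum norm of $f$ add up to at most $M$, summation by parts gives
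$$N_m\big((zf(e))^\circ\big)\le MW_m(e,z).\tag{10}$$

*Proof of Proposition 2.* (a) Let $F,F'$ be the two empirical distribution functions. The set $B=\{i:h_i\ge0\}$ has at least $n/2$ elements. By (R1),
$$|B|F'(y)-n\eta\le\#\{i\in B:e_i'\le y\}\le\#\{i\in B:e_i\le y\}\le|B|F(y)+n\eta.$$
Hence $F'-F\le4\eta$. The set $\{i:h_i\le0\}$ gives the opposite inequality.

(b) Put $g=\tau(h/t)$ and $m=\|g\|^2=nV_h(t)$. The claim is trivial if $m\le d$, so let $m>d$ and $w=\sqrt{\Lambda md_*}$. Choose an interval $I=(y,y+t]$ attaining $Q_e(t)$, and put $\psi(x)=\tau((x-y)/(2t))$.

Each product $g_i(\psi(e_i')-\psi(e_i))$ is nonnegative, and it is at least $g_i^2/2$ when $e_i\in I$. By (R2) and (10),
$$2g\cdot(\psi(e')-\psi(e))\ge\sum_{e_i\in I}g_i^2\ge mQ_e(t)-3w.$$
By (a), the means of $\psi(e')$ and $\psi(e)$ differ by at most $8\eta$. Another use of (R2) and (10) gives
$$g\cdot(\psi(e')-\psi(e))\le6w+8\eta\sqrt{nm}\le14w.$$
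Thus $mQ_e(t)\le31w$, which proves (b).

(c) Apply (R1) separately to the indices with $h_i>0$ and to those with $h_i<0$. The proportion in (c) is then at most $2\eta+14n^{-1}\sum_iQ_e(|h_i|)$, where $Q_e(0)=0$. If the $k$th largest $|h_i|$ equals $t>0$, then $V_h(t)\ge k/n$. So (b) gives $Q_e(t)\le C\eta_*\sqrt{n/k}$. Summing over $k$ proves (c).

(d) Put $R=nV_h(t)$. We first reduce to $1\le R\le\Lambda d$. If $R>\Lambda d$, increase $t$ until $R=\Lambda d$. If $0<R<1$, then $R=\|h\|^2/t^2$. Since $t^2V_e(t)$ is nondecreasing, the claim then follows from the claim at the scale $\|h\|$, where $R=1$. The case $R=0$ is trivial. By rescaling we may also assume that $t=1$.

Let $s$ be the largest number $2^{-k}s_0$ not exceeding $s_0R/(\Lambda d)$. Suppose that $V_e(1)<cR/(\Lambda d)$. If $c$ and $c_0$ are small enough, (9) shows that both $V_e(1)$ and $V_{e'}(1)$ are at most $s$.

Add the same constant to $e'$ and $h$, so that $g=\tau(h)$ sums to zero. By (9), $R\le6\|g\|^2$. Also
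$$\|g\|^2\le\|g-\tau(\operatorname{med}h)\mathbf 1\|^2\le4R.$$
Let $m$ be the power of two in $[4R,8R)$. Condition (R3) applies to the pair $(m,s)$ for both $e$ and $e'$.

Let $\mu,\mu'$ be the medians of $e,e'$. At most $18ns+36R<n$ indices have one of $|e_i-\mu|$, $|e_i'-\mu'|$, $|h_i|$ above $1/3$. Hence $|\mu-\mu'|\le1$.

Put $\psi(x)=\tau((x-\mu)/2)$. The scale $t_s$ of $e'$ is at most 1, and therefore
$$\psi(e')-\psi(\mu')\mathbf 1=z^s(e')f(e'),$$
where $f(x)=\psi(x)-\psi(\mu')$ for $|x-\mu'|\ge t_s$, and $f(x)=\operatorname{sign}(x-\mu')t_s/2$ otherwise. This $f$ is nondecreasing and bounded by $3/2$. The same representation holds for $e$. Since $g$ sums to zero, (10) and (R3) give
$$\frac12\sum_{|e_i-\mu|\le1}g_i^2\le g\cdot(\psi(e')-\psi(e))\le10\delta m.$$

At most $ns$ indices have $|e_i-\mu|>1$, and $z_i^s(e)=1$ at each of them. By (10) and (R3) again,
$$\sum_{|e_i-\mu|>1}g_i^2\le s\|g\|^2+3\delta m.$$
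Altogether $(1-s)\|g\|^2\le23\delta m\le1104\,\delta\|g\|^2$. This is impossible, because $\delta=10^{-4}$ and $g\ne0$. ∎

We turn to permutation sums. Fix $e$ and $v$, and put $S=v\cdot\pi e$. A *block* $B$ of size $b$ and gap $\sigma>0$ consists of a position $j$, called its leader, and $b\ge1$ other positions $k$ with $|v_j-v_k|\ge\sigma$. Write $S_B=\sum_{k\in B}v_ke_{\pi(k)}$.

LEMMA 3. *For such a block and any numbers $t_1,\dots,t_n\ge0$,*
$$\Big\|\sup_xP\big(|S_B-x|<\sigma t_{\pi(j)}\mid\pi(B)\big)\Big\|_{L^3}\le\sup_y\frac1n\#\{i:|e_i-y|<t_i\}+\frac C{\sqrt b}.$$

*Proof.* Exchanging $\pi(j)$ and $\pi(k)$, for $k\in B\setminus\{j\}$, preserves the conditional law of $\pi$. It adds $(v_j-v_k)(e_{\pi(k)}-e_{\pi(j)})$ to $S_B$. If the event holds after the exchange, then
$$|e_{\pi(k)}-y-y'/(v_j-v_k)|<t_{\pi(k)},\tag{11}$$
where $y=e_{\pi(j)}$ and $y'=x-S_B$ are evaluated before the exchange.

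Average over $k$. The conditional probability is at most the conditional mean of the supremum, over all $y,y'$, of the proportion of $k$ satisfying (11). Condition (11) places the point $(e_{\pi(k)},t_{\pi(k)},1/(v_j-v_k))$ in an intersection of two half-spaces of $\mathbb R^3$. Lemma 1 and (3) finish the proof. ∎

The next lemma uses three published inequalities. For a random variable $X$ with characteristic function $\varphi$, write $q(X)=\sup_xP(|X-x|\le u)$.

(i) We have $q(X)\le Cu\int_{-1/u}^{1/u}|\varphi|$. If $\varphi\ge0$, then also $u\int_{-1/u}^{1/u}\varphi\le Cq(X)$ (Esseen, 1968).

(ii) If $X_1,\dots,X_k$ are independent copies of $X$ and $q(X)\le1/2$, then $q(X_1+\dots+X_k)\le Cq(X)/\sqrt k$ (Kesten, 1969; also Miroshnikov and Rogozin, 1980).

(iii) For disjoint sets $B_l$ and nonnegative functions $f_l$ of the sets $\pi(B_l)$, we have $E\prod_lf_l\le\prod_l(Ef_l^2)^{1/2}$ (Roos, 2023, Lemma 2.4; compare Barthe et al., 2011).

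LEMMA 4. *Let $B_l$ be disjoint blocks of sizes $b_l$ and gaps $\sigma_l$. Let $\mathcal E$ be an event determined by the values of $\pi$ outside the blocks, and let $u>0$. Then*
$$\sup_xP(\mathcal E,\ |S-x|\le u)\le CP(\mathcal E)^{2/3}D^{-1/2}$$
*in each of the following cases:*

(a) *all $b_l=1$, and $D=\sum_lV_e(u/\sigma_l)$;*

(b) *$D=\sum_lq_l^{-2}$, where $Q_e(u/\sigma_l)+b_l^{-1/2}\le q_l\le c_1$ and $c_1$ is a small absolute constant.*

*Proof.* Condition on $\pi$ outside the blocks and on the sets $\pi(B_l)$. The sums $S_{B_l}$ become independent, with characteristic functions $\varphi_l$ that depend only on $\pi(B_l)$. Put $g_l=E|\varphi_l|^2$. By Hölder's inequality and (iii),
$$E\,1_{\mathcal E}\prod_l|\varphi_l|\le P(\mathcal E)^{2/3}\prod_l(E|\varphi_l|^6)^{1/6}\le P(\mathcal E)^{2/3}\prod_lg_l^{1/6}.$$
In view of (i), it suffices to prove that
$$u\int_{-1/u}^{1/u}\prod_lg_l(\theta)^{1/6}\,d\theta\le CD^{-1/2}.\tag{12}$$

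(a) For $B_l=\{j,k\}$ put $X_l=(v_j-v_k)(e_{\pi(j)}-e_{\pi(k)})$. Then $g_l(\theta)=1-\frac12E(1-\cos\theta X_l)$. Comparing coordinates on opposite sides of the median gives $E\tau(X_l/u)^2\ge V_e(u/\sigma_l)/2$.

Every finite measure $\nu$ satisfies
$$u\int_{-1/u}^{1/u}\exp\Big\{-\int(1-\cos\theta x)\,d\nu(x)\Big\}d\theta\le C\Big(\int\tau(x/u)^2d\nu(x)\Big)^{-1/2}.$$
Indeed, Jensen's inequality for the probability measure proportional to $\tau(x/u)^2d\nu(x)$ reduces this to a point mass, for which it is elementary. Taking $\nu$ to be $1/12$ times the sum of the laws of the $X_l$ proves (12).

(b) Put $M_l=\sup_xP(|S_{B_l}-x|\le u\mid\pi(B_l))$. Lemma 3, with all $t_i=2u/\sigma_l$, gives $\|M_l\|_{L^3}\le Cq_l$. Let $p_l=Dq_l^2$, so that $\sum_l1/p_l=1$.

If some $p_l<6$, the conclusion follows directly, since the probability is at most
$$E\,1_{\mathcal E}M_l\le CP(\mathcal E)^{2/3}q_l\le CP(\mathcal E)^{2/3}D^{-1/2}.$$

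Otherwise put $k_l=\lfloor p_l/6\rfloor\ge p_l/12$. The function $g_l\ge0$ is the characteristic function of the difference $X_l$ of two copies of $S_{B_l}$ that are independent given $\pi(B_l)$. We have $q(X_l)\le EM_l\le Cq_l\le1/2$ if $c_1$ is small. By (i) and (ii),
$$u\int_{-1/u}^{1/u}g_l^{p_l/6}\le u\int_{-1/u}^{1/u}g_l^{k_l}\le Cq_l/\sqrt{k_l}\le CD^{-1/2}.$$
Hölder's inequality with exponents $p_l$ gives (12). ∎

LEMMA 5. *Let $\Gamma$ be positive, continuous and nonincreasing on $(0,\infty)$, with $\Gamma(\infty)=0$. Let $U$ be a random variable with $P(U\ne0)\le\Gamma(0+)$. Suppose that, whenever $\Gamma(u)<1$ and $\mathcal E\in\sigma(U)$,*
$$P(|U|>2u)\le C\Gamma(u),\qquad\sup_xP(\mathcal E,\ |S-x|\le u)\le\kappa P(\mathcal E)^{2/3}\Gamma(u)^{-1/2}.$$
*Then $\sup_xP(|S-x|<7|U|)\le C\kappa$.*

*Proof.* Put $\gamma=\min(1,\Gamma(0+))$ and $u_0=0$. For $k\ge1$ choose $u_k$ with $\Gamma(u_k)=2^{-k}\gamma$. The events $\{2u_k<|U|\le2u_{k+1}\}$, $k\ge0$, cover $\{U\ne0\}$, and the $k$th has probability at most $C2^{-k}\gamma$.

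On the $k$th event, the inequality $|S-x|<7|U|$ confines $S$ to 14 fixed intervals of radius $u_{k+1}$. The total probability is thus at most $C\kappa\sum_k(2^{-k}\gamma)^{1/6}\le C\kappa$. ∎

*Proof of Theorem 3.* We may assume that $h\ne0$ and $v_1\ge\dots\ge v_n$. Put $n'=\lfloor n/2\rfloor$ and $w=v-\operatorname{med}v\,\mathbf 1$. If $v\cdot\pi h=y+\sum_lU_l$, with $y$ constant and at most six terms, then
$$|F_{v,e'}(x+y)-F_{v,e}(x)|\le\sum_lP(|S-x|<7|U_l|).\tag{13}$$
Indeed, the two events being compared can differ only when $\sum_lU_l\ne0$ and $|S-x|\le|\sum_lU_l|$.

We also use Lemma 1 of LePage and Podgórski (1996), which gives, for any two vectors,
$$E(a^\circ\cdot\pi h)^2=\|a^\circ\|^2\|h^\circ\|^2/(n-1).\tag{14}$$

*The bound involving $\|v\|_0$.* Let $k=\|v\|_0$. Sampling $k$ coordinates with replacement instead of without changes each law by at most $k^2/(2n)$ in total variation. The independent summands can be replaced one at a time, at a cost of $4\eta$ each by Proposition 2(a). Thus the distance is at most $4k\eta+\min(1,k^2/n)\le5k\eta$.

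*The bound involving $\|v\|_1$.* Normalize so that $\|v\|^2=n$, and put $\alpha=\|v\|_1/n$. We need the bound $C\eta/\alpha$, which is trivial if $\alpha^2n<20$. Assume that $\alpha^2n\ge20$.

Pair position $j\le n'$ with $n+1-j$, and put $\sigma_j=v_j-v_{n+1-j}$. Since $v$ is a contrast, $\sum_j\sigma_j=\|w\|_1\ge\alpha n/2$. Also $\sum_j\sigma_j^2\le2n$. Writing $\sigma_j=\tau(\sigma_j)\max(1,\sigma_j)$ and using the Cauchy–Schwarz inequality, we get $\sum_j\tau(\sigma_j)^2\ge\alpha^2n/10$. The $\sigma_j$ are nonincreasing, so the odd pairs and the even pairs each contribute at least $\alpha^2n/40$ to this sum.

Let $P_1$ consist of the positions in even pairs, and let $P_2$ be its complement. Then $v\cdot\pi h=U_1+U_2$, where
$$U_l=\sum_{j\in P_l}v_j(h_{\pi(j)}-\bar h).$$
Take $\Gamma(u)=\rho(h/u)$, so that $\Gamma(0+)\ge1$. If $\Gamma(u)<1$, then (14) gives $EU_l^2\le2\|h\|^2=2u^2\Gamma(u)$, and hence $P(|U_l|>2u)\le\Gamma(u)$.

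Apply Lemma 4(a) to the pairs outside $P_l$ that have $\sigma_j>0$. By Proposition 2(d),
$$D\ge V_e(u)\sum_j\tau(\sigma_j)^2\ge c\alpha^2\Gamma(u)/\eta^2,$$
where the sum runs over those pairs. Lemma 5 applies with $\kappa=C\eta/\alpha$. Now (13), with $y=0$, proves the bound.

*The bound for $K^*$.* The variables $v\cdot\pi h$ and $w\cdot\pi h$ differ by a constant. We have $w_j\ge0$ on the first $n'$ positions and $w_j\le0$ on the last $n'$. A middle position, if there is one, has $w_j=0$.

Divide the first $n'$ positions into three pieces: $\{1\}$, the even positions, and the remaining odd positions. Divide the last $n'$ in the mirror-image way, and discard all positions with $w_j=0$. For each nonempty piece $P$ we shall find a variable $U$, equal to $\sum_{j\in P}w_jh_{\pi(j)}$ minus a constant, such that
$$\sup_xP(|S-x|<7|U|)\le C\eta_*.\tag{15}$$
By (13) this suffices. Replacing $v$ by $-v$ interchanges the two halves, so we treat only the first.

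For $P=\{1\}$ take $U=w_1h_{\pi(1)}$. Position 1 and the last $n'$ positions form a block with gap $w_1$. Condition on $\pi$ outside this block and apply Lemma 3 with $t_i=7|h_i|$. Proposition 2(c) gives (15).

For either of the other pieces put
$$\chi_j(u)=V_h(u/w_j),\qquad\Gamma(u)=\sum_{j\in P}\chi_j(u),\qquad u_*=\inf\{u>0:\Gamma(u)\le1\}.$$
Define $H_u=\sum_{j\in P}u\,\tau(w_jh_{\pi(j)}/u)$ for $u>0$, with $H_0=0$, and let
$$U=\sum_{j\in P}w_jh_{\pi(j)}-EH_{u_*}.$$
If $\Gamma(0+)\le1$, then $u_*=0$ and $P(U\ne0)\le\Gamma(0+)$. Otherwise this inequality is trivial.

Now let $\Gamma(u)<1$, so that $u\ge u_*$. The untruncated sum differs from $H_u$ with probability at most $\Gamma(u)$. Lemma 1 gives $\operatorname{Var}H_u\le36u^2\Gamma(u)$. Moreover,
$$|EH_u-EH_{u_*}|\le u\sum_{j\in P}P(|w_jh_{\pi(j)}|>u_*)\le u.$$
By Chebyshev's inequality, $P(|U|>2u)\le37\Gamma(u)$.

It remains to check the last hypothesis of Lemma 5. For $j\in P$, the position $j-1$ lies outside $P$. Together with any of the last $n'$ positions, it forms a block with leader $j-1$ and gap $w_j$. Fix a large absolute constant $M$ and consider two cases.

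Suppose first that the indices with $\chi_j(u)\le M\eta_*^2$ carry at least half of $\Gamma(u)$. Give each of their leaders its own partner among the last $n'$ positions. Proposition 2(d) gives $V_e(u/w_j)\ge c\chi_j(u)/(M\eta_*^2)$. Hence Lemma 4(a) applies with $D\ge c\Gamma(u)/\eta_*^2$.

Otherwise the indices with $\chi_j(u)>M\eta_*^2$ carry at least half of $\Gamma(u)$. Give the leader of each such $j$ a separate set of $b_j=\lfloor\chi_j(u)/\eta_*^2\rfloor$ partners. There are enough partners, since $\sum_jb_j\le\eta_*^{-2}\le n/2$. By Proposition 2(b), for an absolute constant $C_2$ not depending on $M\ge1$,
$$Q_e(u/w_j)+b_j^{-1/2}\le q_j:=C_2\eta_*/\sqrt{\chi_j(u)}\le C_2/\sqrt M.$$
Choose $M$ so that the right side is at most $c_1$. Then Lemma 4(b) applies, again with $D\ge c\Gamma(u)/\eta_*^2$.

In both cases the blocks avoid $P$. So Lemma 5 holds with $\kappa=C\eta_*$, and (15) follows. ∎

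*Proof of Theorem 1.* Put $\Lambda=T(\varepsilon)$ and $Z=C_3\sqrt\Lambda$, where $C_3\ge1/c_0$ is a large absolute constant. Proposition 1 gives the tail bound for $Z$.

If $\eta>c_0$, the bounds in (a) and (b) exceed 1, and the premise of (c) fails. Otherwise, note that $T(r)\le\Lambda$, because $\varepsilon\in Y+L$. Thus (2) holds for $e=\varepsilon$ and $e'=r-\operatorname{med}(r-\varepsilon)\mathbf 1$. Since $F_{v,e'}=F_{v,r}$, Theorem 3 gives (a) and the first assertion of (b).

If $F$ and $G$ are symmetric laws, reflection shows that the translations $y$ and $-y$ give the same distance. Since $F(x)$ lies between $F(x-y)$ and $F(x+y)$, we get $K(F,G)=K^*(F,G)$. This completes (b).

Finally, multiply Proposition 2(d) by $nt^2$ and let $t\to\infty$. This gives
$$\|h\|^2\le C\eta^2\|e-\operatorname{med}e\,\mathbf 1\|^2\le2C\eta^2\|e^\circ\|^2,$$
and (c) follows from (14). ∎

*Proof of Corollary 1.* Put $\gamma=\Delta^{2/3}$. By Theorem 1, we have $K(F_{v,r},F_{v,\varepsilon})\le\gamma$ outside an event of conditional probability $C\Delta^2/\gamma^2=C\gamma$. When this bound holds, $\hat q_p$ lies between the quantiles of $F_{v,\varepsilon}$ of orders $p-\gamma$ and $p+\gamma$. Those quantiles are $\mathcal F$-measurable, and both inequalities follow. If an order falls outside $(0,1)$, the corresponding inequality is trivial. ∎

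*Proof of Theorem 2.* Let $H$ be the set of indices of the $b$ coordinate vectors, and put $j=\lfloor n/(2b)\rfloor$. Consider two error laws, uniform on the zero-one vectors with $j$ ones and with $j+1$ ones respectively.

Under the first law, $H$ contains no one with probability at least $1-jb/n\ge1/2$. Under the second, it contains exactly one with probability at least
$$(j+1)\frac bn\Big(1-j\,\frac{b-1}{n-1}\Big)\ge\frac14.$$
On these two events, the coordinates outside $H$ have the same distribution.

Put a prior on $\beta$ under which $\mathbf X\beta$ vanishes outside $H$ and has independent coordinates on $H$, uniform on $\{1,\dots,16b\}$. The errors on $H$ then affect the law of $Y$ by at most $1/16$ in total variation. So the two laws of $Y$ are at total variation distance at most $7/8$.

The two target distributions are supported on the disjoint lattices $\mathbb Z-jk/n$ and $\mathbb Z-(j+1)k/n$. The first is a centered hypergeometric law with variance at most $jk/n\le k/(2b)$. By Chebyshev's inequality it has an atom of mass at least $c\min(1,\sqrt{b/k})$. The distance $K$ between the targets is at least half this mass.

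The triangle inequality, integrated over the common part of the two laws of $Y$, proves the claim. For $k=n/2$ both targets are symmetric, so $K^*$ equals $K$ between them, and the same argument applies. ∎

## 5. EXAMPLES

The first example shows why the residuals must be changed. The other two apply Theorem 1 to contrasts considered by LePage and Podgórski (1996).

EXAMPLE 1. Let $n$ be even, let $v$ have $n/2$ coordinates equal to $1$ and $n/2$ equal to $-1$, and let $\mathbf X=(\mathbf 1,v)$. Take $\varepsilon$ to be a uniformly chosen coordinate vector. Then $F_{v,\varepsilon}$ has mass $1/2$ at each of $\pm1$.

On the other hand, $v\cdot\pi\varepsilon^\perp$ is distributed as $v_j-(2/n)\sum_{k\in G}v_k$, where $G$ is a random half of the indices and $j$ is uniform in $G$. This equals 1 only if the sum vanishes, which has probability $O(n^{-1/2})$. Both laws are symmetric, so for every realization
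$$K^*(F_{v,\varepsilon^\perp},F_{v,\varepsilon})=K(F_{v,\varepsilon^\perp},F_{v,\varepsilon})\ge\tfrac14-O(n^{-1/2}).$$
By Theorem 1(a), the expected distance for $r$ is $O(n^{-1/2})$.

EXAMPLE 2. Let $v$ be the centered vector of values $f(i/n)$ of a fixed nonconstant continuous function on $[0,1]$. Then $\sqrt n\,\|v\|/\|v\|_1$ stays bounded, and the expected Kolmogorov distance is $O(\sqrt{d/n})$. The errors need not be independent or attracted to a stable law.

The same rate holds for a contrast with a fixed number of nonzero coordinates. This is the contrast in Example 1 of Section 3 of LePage and Podgórski, where their approximation of quantiles breaks down under very long tails.

EXAMPLE 3. Consider simple regression on the points $0,\pm1,\pm2,\pm4,\dots,\pm2^k$, a rescaled and lengthened form of the design in their last example. The slope contrast has nearly full support, while its norm is dominated by a few coordinates. Theorem 1(a) therefore gives nothing. The contrast is symmetric, however, so Theorem 1(b) bounds the expected Kolmogorov distance by $C\sqrt{(2+\log\log n)/n}$ for every exchangeable error law.
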